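# Fitted multiplicative bias correction for generalized Birnbaum–Saunders kernels and the exact local minimax Kullback–Leibler risk for densities with power tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Terrell–Scott bias correction multiplies powers of kernel estimators with different bandwidths. We use a whole range of bandwidths at once and fit the exponents by maximizing a concave leave-one-out likelihood. The kernel is the generalized Birnbaum–Saunders kernel with a Student generator of $\nu>2$ degrees of freedom. First, for every density, the estimator satisfies a Kullback–Leibler oracle inequality with leading constant one among products whose exponents have total variation at most $\log n$. Second, we study Sobolev classes of any integer order $\beta\ge1$ around a smooth density with power tails, of index $\alpha_0$ at zero and $\alpha_1$ at infinity. When the ratio to this central density is bounded above and below, the minimax Kullback–Leibler risk has order $(\log n/n)^{2\beta/(2\beta+1)}$. We find its exact constant in the local limit where the ratio tends to one. Finally, the fitted estimator attains this rate and this local constant without knowing the class, provided that $\nu$ is odd and exceeds $2\max(\alpha_0-1,\alpha_1+1)$. A mixture over $\nu$ removes the last condition.

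*AMS subject classifications:* 62G07, 62G20, 62C20

*Keywords:* Cross-validation; Generalized Birnbaum–Saunders kernel; Heavy tailed data; Multiplicative bias correction; Pinsker constant

## 1. Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ from a probability density function (pdf) $f$ on $(0,\infty)$, and an asymmetric kernel estimator

$$\hat f_b(x)=\frac1n\sum_{i=1}^nK_b(x,X_i)\tag{1}$$

with bandwidth $b$. Examples use the gamma kernels of Chen (2000), the Birnbaum–Saunders kernel of Jin and Kawczak (2003), and the generalized Birnbaum–Saunders (GBS) kernels of Marchant, Bertin, Leiva, and Saulo (2013).

The multiplicative bias correction (MBC) of Terrell and Scott (1980), abbreviated TS, multiplies powers of kernel estimators. Its exponents are chosen to cancel terms of a Taylor expansion. Hirukawa and Sakudo (2014) carried it over to asymmetric kernels, and Igarashi and Kakizawa (2020) studied higher orders. Zougab and Adjabi (2016) combined MBC, GBS kernels and cross-validation to obtain an automatic nonnegative estimator for heavy tailed data. They compared it with the uncorrected estimator. This leaves the question of how close an automatic MBC can come to the best of *all* estimators for such data.

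Integrated squared error is poorly suited to this question. It gives little weight to the upper tail, and one of the three test densities of Zougab and Adjabi (2016) is not square integrable. We use the Kullback–Leibler loss $\mathrm{KL}(f,g)=\int f\log(f/g)$.

Hall (1987) showed that this loss depends strongly on the tails of the kernel and of $f$. Under specific tail conditions, he proved the optimality of likelihood cross-validation for one bandwidth. Van der Laan, Dudoit, and Keles (2004) treated general candidates that are bounded away from zero, with a growing validation sample. Butucea, Delmas, Dutfoy, and Fischer (2017) aggregated given estimators through convex combinations of their logarithms. Bias correction needs negative exponents, which such combinations exclude.

Exact minimax constants go back to Pinsker (1980). For densities they are known under squared error (Efroimovich & Pinsker, 1982; Golubev, 1992), where aggregates of kernel estimators attain them (Rigollet & Tsybakov, 2007). The Kullback–Leibler rates of Barron and Sheu (1991) and the white noise approximation of Nussbaum (1996) concern densities bounded away from zero on a compact interval. For minimax rates of asymmetric kernels in $L^p$, see Ouimet (2026). We know of no exact Kullback–Leibler constant for densities with power tails.

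This paper finds that constant, in the local minimax sense and for integer smoothness. It also shows that the TS correction attains it once the exponents are fitted to the data, for a Student generator with an odd and sufficiently large number of degrees of freedom. The generator can stay fixed as the smoothness increases, although it has only finitely many moments.

Section 2 recalls the kernel. Section 3 defines the estimator and states the results, and Section 4 applies them to three heavy tailed models. Section 5 contains the proofs and Section 6 concludes.

## 2. A short review on GBS kernels

### 2.1. Student generator

For $b>0$, let $\phi_b(y)=c_\nu b^\nu(b^2+y^2)^{-(\nu+1)/2}$, normalized to be a pdf on $\mathbb R$. Write its characteristic function as $\psi_\nu(b|\xi|)$. We have

$$b\,\partial_b\log\phi_b(y)=\nu-(\nu+1)\frac{b^2}{b^2+y^2}.\tag{2}$$

Thus the operator $1-\nu^{-1}b\,\partial_b$ raises the degrees of freedom by two, and

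$$\psi_1(s)=e^{-s},\qquad \psi_{k+2}(s)=\psi_k(s)-s\psi_k'(s)/k.\tag{3}$$

For odd $\nu$, it follows that $\psi_\nu$ is $e^{-s}$ times a polynomial, and that $\psi_\nu^{(j)}(0)=0$ for odd $j<\nu$.

### 2.2. GBS kernel estimator

Fix $\nu>2$. The GBS kernel with Student generator is

$$K_b(x,X)=\frac1{2X}\left(\sqrt{\frac Xx}+\sqrt{\frac xX}\right)\phi_b\left(\sqrt{\frac Xx}-\sqrt{\frac xX}\right).$$

The bandwidth used by Marchant et al. (2013) is $h=b^2/\nu$. The estimator (1) is positive, and it is integrable because $\nu>2$. By (2),

$$|\log K_b(x,X)-\log K_{b'}(x,X)|\le\nu|\log(b/b')|.\tag{4}$$

Put $u(y)=2\operatorname{arsinh}(y/2)$ and $\omega(y)=e^{-u(y)}\cosh\{u(y)/2\}$. Then $e^{|u(y)|}\le(1+|y|)^2$ and $\omega(y)\le(1+|y|)^3$. Moreover,

$$K_b(e^t,e^{t+u(y)})=e^{-t}\omega(y)\phi_b(y),\qquad \mathbb E\hat f_b(e^t)=\int\phi_b(y)f(e^{t+u(y)})\,dy.\tag{5}$$

## 3. Fitted MBC for GBS density estimators

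### 3.1. Estimators

Let $n\ge3$ and $L=\log n$. Let $\Theta_n$ be the set of signed Borel measures on $[1/n,1]$ with total mass one and total variation at most $L$. For $\theta\in\Theta_n$, define

$$\check f_\theta(x)=\exp\int\log\hat f_b(x)\,\theta(db),\qquad Z_\theta=\int_0^\infty\check f_\theta(x)\,dx,\qquad \tilde f_\theta=\check f_\theta/Z_\theta.$$

By (4), $|\log(\check f_\theta/\hat f_1)|\le\nu L^2$, so $\tilde f_\theta$ is a pdf.

A point mass gives the normalized GBS estimator. Masses $1/(1-a)$ at $b$ and $-a/(1-a)$ at $b/\sqrt a$ give the normalized TS estimator of Zougab and Adjabi (2016). More atoms give corrections of higher order.

### 3.2. Choice of exponents

We extend the likelihood cross-validation criterion of Duin (1976) to

$$\mathrm{CV}(\theta)=\frac1n\sum_{i=1}^n\int\log\hat f_b^{(-i)}(X_i)\,\theta(db)-\log Z_\theta,$$

where $\hat f_b^{(-i)}$ omits $X_i$. The criterion is weak-* continuous on the compact set $\Theta_n$, so it has a maximizer $\hat\theta$. By Hölder's inequality and its equality case, it is concave and all maximizers give the same pdf. We call $\hat f_{\rm FTS}=\tilde f_{\hat\theta}$ the *fitted TS estimator*.

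**Theorem 1.** *Let $\nu>2$. There are an absolute constant $\kappa$ and a constant $C=C(\nu)$ such that the following hold with $\epsilon_n=C(\log n)^\kappa/\sqrt n$, for every $n\ge3$ and every pdf $f$ on $(0,\infty)$.*

(i) *With probability at least $1-n^{-2}$,*
$$\mathrm{KL}(f,\hat f_{\rm FTS})^{1/2}\le\inf_{\theta\in\Theta_n}\mathrm{KL}(f,\tilde f_\theta)^{1/2}+\epsilon_n.$$

(ii) *The risk satisfies*
$$\{\mathbb E\,\mathrm{KL}(f,\hat f_{\rm FTS})\}^{1/2}\le\inf_{\theta\in\Theta_n}\{\mathbb E\,\mathrm{KL}(f,\tilde f_\theta)\}^{1/2}+2\epsilon_n.$$

**Proof.** See Section 5.1.

### 3.3. Asymptotic properties

Let $D=x\,d/dx$. Fix a positive pdf $f_0$, unknown to the estimator, that satisfies the following assumptions.

**A1.** $f_0$ is infinitely differentiable, and $D^jf_0/f_0$ is bounded for each $j$.

**A2.** For some $\alpha_0,\alpha_1>0$, the ratio $xf_0(x)/\min(x^{\alpha_0},x^{-\alpha_1})$ is bounded away from zero and infinity.

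For an integer $\beta\ge1$ and $Q,\delta>0$, let $\mathcal F_\delta$ be the set of pdfs $f$ such that

$$|\log(f/f_0)|\le\delta,\qquad\int_0^\infty\{D^\beta(f/f_0)\}^2f_0\,dx\le Q,$$

with derivatives in the weak sense. Put $\tau=1/\alpha_0+1/\alpha_1$, $\gamma=\max(\alpha_0-1,\alpha_1+1)$ and

$$r_n=\frac12\{(2\beta+1)Q\}^{\frac1{2\beta+1}}\left\{\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)}\cdot\frac{\tau\log n}{n}\right\}^{\frac{2\beta}{2\beta+1}}.\tag{6}$$

**Theorem 2.** *Assume A1 and A2, and let $\nu>2\gamma$ be an odd integer. For every integer $\beta\ge1$ and every $Q>0$, the quantity*

$$\mathcal R(\delta)=\limsup_{n\to\infty}\ r_n^{-1}\sup_{f\in\mathcal F_\delta}\mathbb E\,\mathrm{KL}(f,\hat f_{\rm FTS})$$

*is finite for all $\delta>0$, and $\lim_{\delta\downarrow0}\mathcal R(\delta)\le1$.*

**Proof.** See Section 5.2.

### 3.4. Minimax property

**Theorem 3.** *Assume A1 and A2. For every integer $\beta\ge1$ and all $Q,\delta>0$,*

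$$\liminf_{n\to\infty}\ r_n^{-1}\inf_{\hat g}\sup_{f\in\mathcal F_\delta}\mathbb E\,\mathrm{KL}(f,\hat g)\ge1,$$

*where $\hat g$ ranges over all estimators that are pdfs, including those that depend on $f_0,\beta,Q$ and $\delta$.*

**Proof.** See Section 5.3.

Hence $r_n$ is the minimax rate for every $\delta$, and it is the exact asymptotic minimax risk as $\delta\downarrow0$.

The condition $\nu>2\gamma$ requires an upper bound on the tail indices. To avoid it, set aside the last $n_1=\lceil n/\log n\rceil$ observations. From the others, compute the fitted TS estimators $\hat f^{[\nu]}$ for $\nu=3,5,\dots,2n+1$. Then form the progressive mixture

$$\bar f=\frac1{n_1+1}\sum_{k=0}^{n_1}\sum_\nu w_{k\nu}\hat f^{[\nu]},\qquad w_{k\nu}\propto\prod_{i=1}^k\hat f^{[\nu]}(X_{n-n_1+i}),\qquad\sum_\nu w_{k\nu}=1.$$

**Corollary 1.** *Under A1 and A2, the conclusion of Theorem 2 holds for $\bar f$, whatever the values of $\alpha_0$ and $\alpha_1$.*

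**Proof.** The risk of a progressive mixture of $n$ pdfs, based on $n_1$ further observations, exceeds their smallest Kullback–Leibler loss by at most $(\log n)/(n_1+1)$ (Yang, 2000). Apply this conditionally on the first $n-n_1$ observations. The excess is $o(r_n)$, and $r_{n-n_1}\sim r_n$. Now use Theorem 2 with one fixed odd $\nu>2\gamma$. □

## 4. Application to three heavy tailed models

The three models simulated by Zougab and Adjabi (2016) satisfy A1 and A2.

| $f_0$ | $\alpha_0$ | $\alpha_1$ | $\tau$ | Smallest $\nu$ in Theorem 2 |
|---|---|---|---|---|
| Burr, $3x^2/(1+x^3)^2$ | 3 | 3 | 2/3 | 9 |
| Pareto, $1/(1+x)^2$ | 1 | 1 | 2 | 5 |
| GBS with Cauchy generator | 1/2 | 1/2 | 4 | 5 |

The choice $\nu=5$ made in that study covers the last two models. For both, the constant $\int x^{-1}f_0(x)\,dx$ in the usual integrated variance formula is infinite, so that formula does not apply.

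Since $f_0\in\mathcal F_\delta$ for every $\beta$, Theorem 2 with the listed $\nu$ gives

$$\mathbb E\,\mathrm{KL}(f_0,\hat f_{\rm FTS})=O(n^{-1+\eta})\quad\text{for every }\eta>0$$

in all three cases. Formula (6) also measures the cost of heavy tails. Halving both indices asymptotically doubles the sample size needed for a given local minimax risk.

## 5. Proofs

### 5.1. Proof of Theorem 1

In this subsection $C$ depends only on $\nu$, and $\Gamma\ge1$ denotes a quantity $CL^k$ with $k$ absolute. Both may change from line to line.

We always have $|\log(\tilde f_\theta/\tilde f_{\theta'})|\le4\nu L^2$. So we may assume that $n$ is large. The same bound shows that the losses are all finite or all infinite, and the second case is trivial.

#### 5.1.1. An inequality for random signs

For a function $U$ on $\{-1,1\}^n$, let $\partial_jU$ be the largest absolute change caused by flipping the $j$th sign. Call $\sum_j\partial_jU$ the *sensitivity* of $U$. The next proof uses decoupling by polynomial extrapolation, an idea found in Kwapień (1987) and O'Donnell and Zhao (2015). For Markov-type inequalities on the cube, see also Eskenazis and Ivanisvili (2020).

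**Lemma 1.** *Let $\sigma$ be uniform on $\{-1,1\}^n$, $d\ge1$ and $q\ge2$. Let $U_1,\dots,U_n$ be polynomials in $\sigma$ with degrees and sensitivities at most $d$, where $U_i$ does not depend on $\sigma_i$. With probability at least $1-15Le^{-q}$,*

$$\Big|\sum_i\sigma_iU_i\Big|\le Cd^3qL\Big\{1+\Big(\sum_iU_i^2\Big)^{1/2}\Big\}.$$

**Proof.** The matrix $(\partial_jU_i)$ has row sums at most $d$. In any principal submatrix, at least half of the columns therefore have sum at most $2d$. Remove their indices and repeat. This partitions the indices into at most $1+\log_2n\le3L$ classes. By Schur's test, the submatrix of each class has operator norm at most $\sqrt2d$.

Fix a class $I$, condition on the signs outside $I$, and put $F=(\sum_{i\in I}U_i^2)^{1/2}$. Taking the scalar product with the unit vector along $(U_i(\sigma))_{i\in I}$ gives

$$F(\sigma)-F(\sigma')\le\sum_{j\in I}a_j(\sigma)1\{\sigma_j\ne\sigma_j'\},\qquad\sum_ja_j(\sigma)^2\le2d^2.$$

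For such a function, the convex distance inequality of Talagrand (1995) yields $\mathbb P(|F-\operatorname{med}F|\ge y)\le4e^{-y^2/(8d^2)}$. Hence $\|F\|_q\le F+Cd\sqrt q$ outside an event of probability $4e^{-q}$.

Let $H$ contain each index of $I$ independently with probability $s$, and define

$$G(s)=\mathbb E_H\sum_{i\in H}\sigma_i\,\mathbb E(U_i\mid\sigma_j,\ j\notin H).$$

For fixed $H$, Khintchine's and Jensen's inequalities bound the $L^q$ norm of the sum by $\sqrt q\|F\|_q$. So $\|G(s)\|_q\le\sqrt q\|F\|_q$ on $[0,1]$.

A monomial of degree $k$ in $U_i$ enters $G(s)$ with the factor $\sigma_is(1-s)^k$. Thus $G$ is a polynomial in $s$ of degree at most $d+1$, and $G'(0)=\sum_{i\in I}\sigma_iU_i$. Markov's inequality for derivatives of polynomials, applied to each linear functional on $L^q$, gives

$$\Big\|\sum_{i\in I}\sigma_iU_i\Big\|_q\le2(d+1)^2\sqrt q\,\|F\|_q.$$

The absolute value of the sum exceeds $e$ times this bound with probability at most $e^{-q}$. Summing over the classes proves the lemma. □

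#### 5.1.2. A Bernstein inequality for the criterion

For a finite nonempty sample $S$, put $S_b(x)=\sum_{X\in S}K_b(x,X)$. For $\mu\in\Theta_n-\Theta_n$ and $|a|\le2\nu L^2$, put

$$\ell(x;S)=\int\log\frac{S_b(x)}{S_1(x)}\,\mu(db)-a.$$

Then $|\ell|\le4\nu L^2$. Let $\mathcal S$ be the full sample, and let $\mathcal S_{-i}$ omit $X_i$.

**Lemma 2.** *With probability at least $1-n^{-2}$, simultaneously for all $(\mu,a)$,*

$$\Big|\sum_i\ell(X_i;\mathcal S_{-i})-n\int f\,\ell(\cdot;\mathcal S)\Big|\le\Gamma\Big\{1+\Big(n\int f\,\ell(\cdot;\mathcal S)^2\Big)^{1/2}\Big\}.$$

**Proof.** Take $2n$ independent observations $X_j^\pm$ and independent uniform signs $\sigma_j$. Set $X_j=X_j^{\sigma_j}$ and $X_j'=X_j^{-\sigma_j}$. In Steps 1–3 we condition on the $X_j^\pm$. Let $M=\lceil L^4\rceil$.

*Step 1: polynomial approximation.* Fix $i$, $x$ and $b$, and take $S=\mathcal S_{-i}$. For $j\ne i$, let $m_j=\max_\pm K_b(x,X_j^\pm)$. Let $T$ index the $M$ largest $m_j$, with ties broken by index, and let $m_*=\min_{j\in T}m_j$. Define

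$$S^T=\sum_{j\in T}K_b(x,X_j),\qquad R=\sum_{j\notin T\cup\{i\}}m_j,\qquad V_b=S^T+R,\qquad z_b=S_b(x)/V_b.$$

The variable $V_b$ depends on $M$ signs. The ratio $z_b$ lies in $(0,1]$, and its degree and sensitivity are at most $M+1$.

Each term $K_b(x,X_j)$ is at least $m_j$ times a fair Bernoulli variable, and these variables are independent. By Hoeffding's inequality, outside an event of probability $2e^{-M/8}$,

$$S^T\ge\frac{m_*M}4,\qquad S_b(x)-S^T\ge\frac R2-\frac{\sqrt{m_*MR}}4\ge\frac{3R}8-\frac{m_*M}8.$$

These inequalities imply $z_b\ge3/8$.

Let $P(z)=-\sum_{k=1}^M(1-z)^k/k$. On $[0,1]$ we have $|P|,|P'|\le M$. On $[3/8,1]$ we have $|P(z)-\log z|\le2e^{-M/8}$. Put

$$\Pi_b=[\log(V_b/V_1)]+P(z_b)-P(z_1),$$

where the brackets denote truncation at $\pm(\nu L+2)$. By (4), the truncation is inactive when $z_b,z_1\ge3/8$. The degree, supremum norm and sensitivity of $\Pi_b$ are at most $CM^2$, and

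$$\mathbb E\,|\Pi_b-\log\{S_b(x)/S_1(x)\}|\le CM^2e^{-M/8}.$$

Consequently $\Pi=\int\Pi_b\,\mu(db)-a$ and its square have degree and sensitivity at most $\Gamma$, and neither depends on $\sigma_i$. Also, $|\Pi-\ell(x;\mathcal S_{-i})|\le n^{-2}$ outside an event of probability $\Gamma n^2e^{-M/8}$.

*Step 2: fixed $(\mu,a)$.* Write $\ell_i=\ell(X_i;\mathcal S_{-i})$, $\ell_i'=\ell(X_i';\mathcal S_{-i})$, $\Sigma=\sum\ell_i^2$ and $\Sigma'=\sum\ell_i'^2$. We have

$$\ell_i-\ell_i'=\sigma_i\{\ell(X_i^+;\mathcal S_{-i})-\ell(X_i^-;\mathcal S_{-i})\},$$

and the same identity holds for the squares. Let $\Pi_i^\pm$ be the polynomials of Step 1 at $x=X_i^\pm$. Apply Lemma 1 with $q=M$, first to $\Pi_i^+-\Pi_i^-$ and then to $(\Pi_i^+)^2-(\Pi_i^-)^2$. Outside an event of probability $e^{-M/9}$,

$$\Big|\sum_i(\ell_i-\ell_i')\Big|+|\Sigma-\Sigma'|\le\Gamma(1+\sqrt{\Sigma+\Sigma'}).$$

This implies $\sqrt{\Sigma+\Sigma'}\le\sqrt{2\Sigma'}+2\Gamma$. With a larger $\Gamma$, we obtain

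$$\Big|\sum_i(\ell_i-\ell_i')\Big|\le\Gamma(1+\sqrt{\Sigma'}).\tag{7}$$

*Step 3: uniformity.* For complex $b$ with $|\arg b|\le\pi/4$, the right side of (2) has modulus at most $2\nu+1$. Hence $|S_{be^z}(x)/S_b(x)-1|\le1/2$ for $b>0$ and complex $|z|\le r=1/(6\nu+3)$. So $s\mapsto\log\{S_{e^s}(x)/S_1(x)\}$ is analytic and bounded by $CL$ on the disc of radius $r$ about each point of $[-L,0]$.

Split $[-L,0]$ into at most $CL$ intervals of length at most $r$. On each, Cauchy's estimates show that the Taylor polynomial of degree $CL$ at the midpoint has error at most $n^{-3}$. Up to an error $2Ln^{-3}$, the function $\ell$ therefore depends on $\mu$ only through $CL^2$ moments. In the variable $(s-\text{midpoint})/r$, these moments are bounded by $2L$ and their coefficients by $CL$.

Round the moments and $a$ to precision $n^{-3}$. This divides the pairs $(\mu,a)$ into $\exp(CL^3)$ cells. Within a cell, $\ell(x;S)$ varies by at most $n^{-2}$, uniformly in $x$ and $S$. By a union bound, (7) holds for all $(\mu,a)$ outside an event $\mathcal E$ of probability at most $n^{-4}$.

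*Step 4: removal of the second sample.* With probability at least $1-n^{-2}$, we have $\mathbb P(\mathcal E\mid\mathcal S)\le n^{-2}$. In that case, average (7) over the $X_i'$, using the bound on $|\ell|$ on $\mathcal E$. Jensen's inequality gives

$$\Big|\sum_i\Big\{\ell_i-\int f\,\ell(\cdot;\mathcal S_{-i})\Big\}\Big|\le\Gamma\Big\{1+\Big(\sum_i\int f\,\ell(\cdot;\mathcal S_{-i})^2\Big)^{1/2}\Big\}.$$

It remains to replace $\mathcal S_{-i}$ by $\mathcal S$ in the integrals. Let $w_{ib}=K_b(x,X_i)/\mathcal S_b(x)$. If $w_{ib},w_{i1}\le1/2$, deleting $X_i$ changes $\log\{\mathcal S_b(x)/\mathcal S_1(x)\}$ by at most $2w_{ib}+2w_{i1}$. There are at most two other indices, and for each the change is at most $2\nu L$. Thus

$$\sum_i|\ell(x;\mathcal S_{-i})-\ell(x;\mathcal S)|\le CL^2.$$

The corresponding sum for the squares is at most $CL^4$. □

#### 5.1.3. Completion

Take $\mu=\hat\theta-\theta$ and $a=\log(Z_{\hat\theta}/Z_\theta)$. Then $\ell(\cdot;\mathcal S)=\log(\tilde f_{\hat\theta}/\tilde f_\theta)$, and $\sum_i\ell_i=n\{\mathrm{CV}(\hat\theta)-\mathrm{CV}(\theta)\}\ge0$.

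On $\{f>0\}$, put $z=(\tilde f_{\hat\theta}/f)^{1/2}$ and $z'=(\tilde f_\theta/f)^{1/2}$. If both are at least $1/2$, then $|\ell|\le4|z-z'|$. Otherwise $(z-1)^2+(z'-1)^2\ge1/4$. In both cases,

$$\ell^2\le CL^4\{(z-1)^2+(z'-1)^2\}.$$

Let $k_1^2$ and $k_2^2$ be the losses of $\tilde f_{\hat\theta}$ and $\tilde f_\theta$. Since $\int(\sqrt f-\sqrt g)^2\le\mathrm{KL}(f,g)$, Lemma 2 gives

$$k_1^2-k_2^2\le\epsilon(k_1+k_2)+\epsilon^2,\qquad\epsilon=\Gamma/\sqrt n.$$

Hence $k_1\le k_2+2\epsilon$, which is (i). On the exceptional event, $k_1\le k_2+2\sqrt\nu L$. Minkowski's inequality now gives (ii). □

### 5.2. Proof of Theorem 2

Define $T_n$ and $b=b_n$ by

$$T_n=\frac{2\beta\tau\log n}{2\beta+1},\qquad b^{2\beta+1}=\frac{\beta T_n}{\pi(\beta+1)(2\beta+1)Qn}.$$

Then

$$\tau\log(nb)\sim T_n,\qquad 2r_n=(2\beta+1)Qb^{2\beta}=\frac{\beta T_n}{\pi(\beta+1)nb}.\tag{8}$$

Since $\epsilon_n^2=o(r_n)$, Theorem 1 reduces the problem to finding good deterministic exponents.

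#### 5.2.1. Exponents

Let $\lambda_*(\xi)=(1-|\xi|^\beta)_+$ be Pinsker's filter.

**Lemma 3.** *Let $\nu$ be odd and $\varepsilon>0$. There is a finite signed measure $\theta$ of mass one on an interval $[1,m]$ with the following properties.*

(a) *$\int c^j\theta(dc)=0$ for $1\le j\le\beta$, except possibly for odd $j<\nu$.*

(b) *The function $\lambda(\xi)=\int\psi_\nu(c|\xi|)\theta(dc)$ satisfies $|1-\lambda(\xi)|\le(1+\varepsilon)|\xi|^\beta$ and $\|\lambda-\lambda_*\|_2\le\varepsilon$. Also, $1-\lambda(\xi)=O(|\xi|^{\beta+1})$ at zero.*

**Proof.** Modify $\lambda_*$ on a small neighbourhood of zero to obtain a continuous even $\lambda_1$ that equals one near zero and satisfies $\lambda_*\le\lambda_1\le1$. Let $d=1+\max(\beta,\nu)$. The function

$$\frac{\lambda_1(-\log z)-1+(1-z)^d}{z(1-z)^d}$$

extends continuously to $[0,1]$. Approximate it uniformly within $\varepsilon'$ by a polynomial $P_1$, and put $P_2(z)=1-(1-z)^d+z(1-z)^dP_1(z)$. Then

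$$|P_2(e^{-|\xi|})-\lambda_1(\xi)|\le\varepsilon'e^{-|\xi|}\min(1,|\xi|)^d.$$

So $\lambda(\xi)=P_2(e^{-|\xi|})$ has the properties listed in (b), if the neighbourhood and $\varepsilon'$ are small. Write $P_2(e^{-s})=\int\psi_1(cs)\theta_1(dc)$. The measure $\theta_1$ lives on $\{1,\dots,m\}$ and has mass one. Its moments of orders $1,\dots,d-1$ vanish.

Suppose that $\theta_k$ lives on $[1,m]$ and that its $k$th moment vanishes. Define, on $[1,m]$,

$$\theta_{k+2}(dc)=kc^{-k-1}\Big\{\int_{[1,c]}r^k\theta_k(dr)\Big\}dc.$$

For $H\in C^1[1,m]$, we have $kc^{-k-1}(H-cH'/k)=-(c^{-k}H)'$. Fubini's theorem gives

$$\int(H-cH'/k)\,d\theta_{k+2}=\int H\,d\theta_k.$$

Taking $H=c^j$ shows that the mass is preserved, as is each vanishing moment of order $j\ne k$. Taking $H=\psi_k(cs)$ and using (3) shows that $\int\psi_{k+2}(cs)\theta_{k+2}(dc)=\int\psi_k(cs)\theta_k(dc)$. Iterate over $k=1,3,\dots,\nu-2$, and take $\theta=\theta_\nu$. □

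Fix this $\theta$. Its image $\theta^{(n)}$ under $c\mapsto cb$ belongs to $\Theta_n$ for large $n$. Put $\Phi=\int\phi_c\,\theta(dc)$, whose Fourier transform is $\lambda$.

We work with $t=\log x$. Write $F_0(t)=f_0(e^t)$, $p_0(t)=e^tF_0(t)$ and $f(e^t)=F_0(t)\{1+v(t)\}$. Let $\|\cdot\|_0$ be the norm of $L^2(p_0\,dt)$. Constants may now depend on $f_0,\nu,\beta,Q,\theta$ and an upper bound for $\delta$. All $o(1)$ terms are uniform over $\mathcal F_\delta$.

By A1, $p_0$ varies by a bounded factor on intervals of bounded length. Apply the Sobolev interpolation inequality on each unit interval, and sum using Hölder's inequality. This gives

$$\|v\|_\infty\le C\delta,\qquad\|v^{(\beta)}\|_0\le\sqrt Q,\qquad\|v^{(j)}\|_0\le C\delta^{1/\beta}\quad(0\le j<\beta).\tag{9}$$

Decompose $\log(\check f_{\theta^{(n)}}/f)(e^t)=B(t)+\zeta(t)$, where

$$B(t)=\int\log\frac{\mathbb E\hat f_{cb}(e^t)}{f(e^t)}\,\theta(dc),\qquad\zeta(t)=\int\log\rho_c\,\theta(dc),\qquad\rho_c=\frac{\hat f_{cb}(e^t)}{\mathbb E\hat f_{cb}(e^t)}.$$

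#### 5.2.2. Bias

We prove that

$$\|B\|_\infty\le C\delta+o(1),\qquad\|B\|_0\le b^\beta\{(1+\varepsilon)\sqrt Q+C\delta^{1/\beta}+o(1)\}.\tag{10}$$

Let $G_t(y)=F_0(t+u(y))/F_0(t)$. By A2, $G_t(y)\le C(1+|y|)^{2\gamma}$. By A1, each derivative of $G_t$ is bounded on $[-2,2]$, uniformly in $t$. For $0<s\le1$, put

$$A_s=\int\phi_s(y)G_t(y)\,dy,\qquad W_s=\int\phi_s(y)G_t(y)v(t+u(y))\,dy,$$

and set $A_0=1$ and $W_0=v(t)$. By (5), $\mathbb E\hat f_s(e^t)=F_0(t)(A_s+W_s)$. Also $A_s\asymp1$, $|W_s|\le C\delta$ and $|\log(1+W_s/A_s)|\le\delta$. With $R_s=\log(1+W_s/A_s)-W_s$, we have

$$B=\int\log A_{cb}\,\theta(dc)+\int(R_{cb}-R_0)\,\theta(dc)+\int(W_{cb}-W_0)\,\theta(dc).\tag{11}$$

*Step 1: smoothness in the bandwidth.* Choose a smooth $\chi$ supported in $(-2,2)$ and equal to one on $[-1,1]$. Split $A_s$ and $W_s$ into near and far parts by inserting $\chi$ and $1-\chi$.

Since $\nu$ is an integer, $|\partial_s^j\phi_s(y)|\le C_j|y|^{-\nu-1}$ for $0\le s\le1\le|y|$. Since $\nu>2\gamma$, the far parts have bounded derivatives of every order on $[0,1]$. Those of order less than $\nu$ vanish at zero.

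Each near part is $\int\phi_sg$ for a compactly supported $g$. Writing $\widehat g$ for the Fourier transform,

$$\partial_s^j\int\phi_sg=\frac1{2\pi}\int|\xi|^j\psi_\nu^{(j)}(s|\xi|)\,\widehat g(\xi)\,d\xi.\tag{12}$$

For $A_s$, the function $g$ is smooth. So $A_s$ has derivatives of every order on $[0,1]$, bounded uniformly in $t$. This already proves the first bound in (10).

For $W_s$, the function $g(y)=\chi(y)G_t(y)v(t+u(y))$ has $\beta$ derivatives in $L^2$. So $s\mapsto W_s$ is in $C^{\beta-1}[0,1]$ and is smooth for $s>0$. By (3) and (12), the derivatives of $A_s$ at zero vanish for odd $j<\nu$, and those of $W_s$ vanish for odd $j<\min(\nu,\beta)$.

From now on $g$ denotes the function belonging to $W_s$. We have

$$g^{(\beta)}(y)=\sum_{j=0}^\beta a_{j,t}(y)\,v^{(j)}(t+u(y)),\qquad a_{\beta,t}(0)=1.\tag{13}$$

The coefficients are supported in $[-2,2]$ and are uniformly bounded and Lipschitz.

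For $j=\beta$, (12) equals $\int s^{-1}k(y/s)g^{(\beta)}(y)\,dy$, where

$$k(y)=\frac1{2\pi}\int(i\operatorname{sgn}\xi)^{-\beta}\psi_\nu^{(\beta)}(|\xi|)e^{-i\xi y}d\xi.$$

By (3), $k$ is a finite linear combination of the functions $(1\pm iy)^{-l}$, $l\ge1$. Therefore $k(y)=k_0y^{-1}1\{|y|>1\}+O\{(1+y^2)^{-1}\}$ for a constant $k_0$. On $|y|\le2$, changing variables gives $a_{j,t}(y)\,dy/y=\{a_{j,t}(0)/u+O(1)\}\,du$.

Let $I$ be a unit interval and $I^*$ its 2-neighbourhood. For $t\in I$, these facts yield

$$\Lambda(t):=\sup_{0<s\le1}|\partial_s^\beta W_s|\le C+C\sum_{j=0}^\beta(\mathcal M+\mathcal H^*)(v^{(j)}1_{I^*})(t).$$

Here $\mathcal M$ is the Hardy–Littlewood maximal operator and $\mathcal H^*$ is the maximal truncated Hilbert transform. Both are bounded on $L^2(\mathbb R)$ (Stein, 1970, Chapters I and II). Summing over the intervals and using (9), we get $\|\Lambda\|_0\le C$.

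*Step 2: the nonlinear terms.* The Landau–Kolmogorov inequality on $[0,1]$ gives

$$\sup_s|\partial_s^jW_s|\le C\delta^{1-j/\beta}(1+\Lambda)^{j/\beta},\qquad0\le j<\beta.$$

Differentiate $R_s$ $\beta$ times by the chain rule. The coefficient of $\partial_s^\beta W_s$ is $(A_s+W_s)^{-1}-1=O(\delta+s)$. Terms with no derivative of $W_s$ are $O(\delta)$. Every other term is a bounded factor times a nonempty product of derivatives of $W_s$, each of order below $\beta$, with total order at most $\beta$. Hence

$$|\partial_s^\beta R_s|\le C(\delta^{1/\beta}+s)(1+\Lambda).$$

The Taylor coefficients at zero of $R_s$ and $\log A_s$ vanish at odd orders below $\nu$. Indeed, every chain rule term of such an order contains a vanishing odd derivative of $A_s$ or $W_s$. Lemma 3(a) removes the remaining nonconstant terms, through order $\beta-1$ for $R_s$ and through order $\beta$ for $\log A_s$. So the first term of (11) is $O(b^{\beta+1})$, and the second has norm at most $Cb^\beta(\delta^{1/\beta}+b)$.

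*Step 3: the linear term.* By the same Taylor argument, the far part of the third term of (11) is $O(b^{\beta+1})$. Its near part is

$$\frac1{2\pi}\int\{\lambda(b\xi)-1\}\widehat g(\xi)\,d\xi=b^\beta\int\Psi_b(y)g^{(\beta)}(y)\,dy.$$

Here $\Psi_b=b^{-1}\Psi(\cdot/b)$ and $\widehat\Psi(-\xi)=\{\lambda(\xi)-1\}/(i\xi)^\beta$. By Lemma 3(b), $|\widehat\Psi|\le1+\varepsilon$. Both $\widehat\Psi$ and its derivative are in $L^2$, so $\Psi\in L^1$.

Insert (13) in the last integral. By Minkowski's inequality and (9), the terms with $j<\beta$ have norm at most $C\delta^{1/\beta}$. Put $z=\sqrt{p_0}\,v^{(\beta)}$. The term with $j=\beta$, multiplied by $\sqrt{p_0(t)}$, equals

$$\int\Psi_b(y)\{1+O(\min(1,|y|))\}\,z(t+u(y))\,dy.$$

The $O$ term contributes $o(1)\|z\|_2$ in $L^2$. Next, $u(by)/b\to y$ in $C^1$ on compact sets. Approximating $\Psi$ in $L^1$ by continuous functions of compact support, we see that the image of $\Psi_b(y)\,dy$ under $u$ differs from $\Psi_b(y)\,dy$ by $o(1)$ in total variation. Plancherel's theorem now bounds the $L^2$ norm of the displayed expression by $(1+\varepsilon)\sqrt Q+o(1)$. This proves (10).

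#### 5.2.3. Variance

Fix $t$, and put $N=N(t)=nbp_0(t)$, $Y_i=\log X_i$ and $\varphi(z)=e^z-1-z$. For random variables, $\|\cdot\|_q$ denotes the $L^q(\mathbb P)$ norm, with $q$ fixed.

By (5), $\rho_c$ has mean one and is a sum of $n$ independent variables with values in $[0,C/N]$. For $N\ge1$, Bernstein's inequality gives

$$\|\rho_c-1\|_q\le CN^{-1/2},\qquad\mathbb P(\rho_c<1/2)\le e^{-N/C}.\tag{14}$$

Let $\Delta=\min_i|Y_i-t|$. For $s\le1$, we have $\mathbb P(\Delta>s)\le e^{-np_0(t)s/C}$. If $\Delta\le1$, the nearest observation gives $\rho_c\ge(CN)^{-1}(1+\Delta/b)^{-\nu-1}$. In every case, the first observation gives $\log^-\rho_c\le C(L+|t|+|Y_1|)$. Using the Cauchy–Schwarz inequality on $\{\Delta>1\}$, we obtain

$$\|\log^-\rho_c\|_q\le C\{1+|\log N|+(L+|t|)e^{-np_0(t)/C}\}.\tag{15}$$

Also, $|\zeta-\log\rho_1|\le C$ by (4).

*The region $N\ge1$.* Here $|t|\le CL$ and $np_0(t)\ge1/b$, so the last term of (15) is bounded. Together, (14) and (15) give $\|\log\rho_c\|_q\le CN^{-1/2}$. Thus $\|\zeta\|_q\le CN^{-1/2}$. We also have $\|e^\zeta\|_q\le C$.

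Let $\zeta_1=\int(\rho_c-1)\theta(dc)$. Since $0\le\rho-1-\log\rho\le(\rho-1)\log\rho$, we have $\|\zeta-\zeta_1\|_2\le C/N$. Using $\mathbb E\zeta_1=0$ and $|\varphi(z)-z^2/2|\le|z|^3(1+e^z)$, we find

$$\mathbb E\varphi(\zeta)=\tfrac12\mathbb E\zeta_1^2+O(N^{-3/2}),\qquad|\mathbb Ee^\zeta-1|\le C/N.$$

Let $\zeta_0=\int(\rho_c-1)(A_{cb}+W_{cb})\theta(dc)$. Then $\|\zeta_1-\zeta_0\|_2\le C(\delta+b)N^{-1/2}$. By (5),

$$\mathbb E\zeta_0^2\le\frac{e^\delta}N\int\Phi(y)^2\omega(by)G_t(by)\,dy=\frac{e^\delta\{\|\Phi\|_2^2+o(1)\}}N.$$

The convergence is uniform in $t$, by A1 and the integrable bound $C(1+|y|)^{2\gamma+1-2\nu}$ on the integrand.

*The region $N<1$.* Here $\mathbb Ee^\zeta\le C$ and $\mathbb E\varphi(\zeta)\le C+\mathbb E\log^-\rho_1$, to which (15) applies.

*Integration.* By A2, the set $\{N\ge1\}$ has length $\tau\log(nb)+O(1)$. The same assumption gives

$$\int_{N\ge1}p_0N^{-3/2}+\int_{N<1}p_0(1+|\log N|)=O\Big(\frac1{nb}\Big),\qquad\int p_0(L+|t|)e^{-np_0/C}=O\Big(\frac{L^2}n\Big).$$

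Both quantities are $o\{T_n/(nb)\}$. Therefore

$$\int p_0\,\mathbb E\varphi(\zeta)\le\{\|\Phi\|_2^2+C\delta+o(1)\}\frac{T_n}{2nb},\qquad\int p_0\,|\mathbb Ee^\zeta-1|\le\frac{CT_n}{nb}.\tag{16}$$

#### 5.2.4. Completion

Since $\log Z\le Z-1$,

$$\mathrm{KL}(f,\tilde f_{\theta^{(n)}})\le\int p_0(1+v)\,\varphi(B+\zeta)\le e^\delta\int p_0\,\varphi(B+\zeta).$$

Use the identity $\varphi(B+\zeta)=\varphi(B)+\varphi(\zeta)+(e^B-1)(e^\zeta-1)$ and the bound $\varphi(B)\le B^2e^{|B|}/2$. By (10) and (16), uniformly over $\mathcal F_\delta$,

$$\mathbb E\,\mathrm{KL}(f,\tilde f_{\theta^{(n)}})\le\frac12\Big\{(1+\varepsilon)^2Qb^{2\beta}+\|\Phi\|_2^2\frac{T_n}{nb}\Big\}+\{C\delta^{1/\beta}+o(1)\}r_n.$$

Theorem 1 now shows that $\mathcal R(\delta)<\infty$. As $\varepsilon\to0$,

$$\|\Phi\|_2^2\to\frac{\|\lambda_*\|_2^2}{2\pi}=\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)}.$$

By (8), the first term of the risk bound, divided by $r_n$, then tends to one. Let $n\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$. □

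### 5.3. Proof of Theorem 3

We use a prior on short blocks, as in Golubev and Nussbaum (1990), spread over an interval of length of order $\log n$. Keep $b$, $T_n$, $p_0$ and $\|\cdot\|_0$ as above. Fix $\varepsilon\in(0,1)$ and a large number $H$.

*The prior.* Choose a smooth $\chi$ supported in $[0,H+\sqrt H]$, with $\sum_{l\in\mathbb Z}\chi^2(y+lH)=1$ and $|\chi^{(j)}|\le C_jH^{-j/2}$. Let $e_k$ run through the functions

$$\sqrt{2/H}\,\chi(y)\cos(\xi y),\qquad\sqrt{2/H}\,\chi(y)\sin(\xi y),\qquad\xi\in(2\pi/H)\mathbb Z\cap[\varepsilon,1).$$

They are orthonormal. If $\xi_k$ is the frequency of $e_k$, then $\|e_k^{(\beta)}\|_2=\xi_k^\beta+O(H^{-1/2})$.

The interval $(1-\varepsilon)\log(nb)\,[-1/\alpha_0,1/\alpha_1]$ contains

$$J\sim\frac{(1-\varepsilon)T_n}{b(H+\sqrt H)}$$

disjoint blocks of length $b(H+\sqrt H)$, with left endpoints $t_j$. On these blocks, $p_0\ge C^{-1}(nb)^{\varepsilon-1}$. Put $e_{jk}(t)=b^{-1/2}e_k\{(t-t_j)/b\}$.

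Let $\eta_{jk}$ be i.i.d. with mean zero, variance one, and a smooth compactly supported pdf of Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled normal pdf has these properties. Set $s_k^2=\xi_k^{-\beta}-1$ and

$$\vartheta_{jk}=\frac{s_k\eta_{jk}}{\sqrt n},\qquad w=\sum_{j,k}\vartheta_{jk}e_{jk},\qquad\bar w=\int w\sqrt{p_0},\qquad v=\frac w{\sqrt{p_0}}-\bar w.$$

We have $\|w\|_\infty\le C(nb)^{-1/2}$. Hence $\bar w^2\le C/(nb)=o(r_n)$, and $\|v\|_\infty\le\delta_n:=C(nb)^{-\varepsilon/2}\to0$. Since $\int p_0v=0$, the function $f(x)=f_0(x)\{1+v(\log x)\}$ is a pdf for large $n$.

*Membership of the class.* For $j<\beta$, we have $\|w^{(j)}\|_2^2\le CJ/(nb^{2j})\to0$. By A1, it follows that $\|v^{(\beta)}\|_0=\|w^{(\beta)}\|_2+o(1)$. The law of large numbers over the blocks gives

$$\|w^{(\beta)}\|_2^2=\frac{J}{nb^{2\beta}}\sum_ks_k^2\|e_k^{(\beta)}\|_2^2+o_{\mathbb P}(1).$$

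As $n\to\infty$ and then $H\to\infty$, the main term tends to

$$(1-\varepsilon)\frac{T_n}{\pi nb^{2\beta+1}}\int_\varepsilon^1(\xi^\beta-\xi^{2\beta})\,d\xi\le(1-\varepsilon)Q,$$

where the left side does not depend on $n$. So for large $H$, the prior probability of $\mathcal F_\delta$ tends to one.

*Reduction to quadratic loss.* Given $\hat g$, let $\hat v(t)$ be $(\hat g/f_0)(e^t)-1$, truncated to $[-\delta_n,\delta_n]$. The function $x\log(x/y)-x+y$ decreases as $y$ moves towards $x$, and it is at least $(x-y)^2/\{2\max(x,y)\}$. Therefore

$$\|\hat v-v\|_0^2\le2(1+\delta_n)\,\mathrm{KL}(f,\hat g).$$

Let $\hat\vartheta_{jk}$ be $\int\sqrt{p_0}\,\hat v\,e_{jk}$, truncated to the range of $\vartheta_{jk}$. Bessel's inequality gives

$$|\hat\vartheta-\vartheta|\le\|\hat v-v\|_0+|\bar w|.$$

Also $|\hat\vartheta-\vartheta|^2\le CJ/n=O(r_n)$. So the event $f\notin\mathcal F_\delta$ contributes $o(r_n)$ to the Bayes risk of $\hat\vartheta$.

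*The Bayes risk.* The Fisher information of one observation for $\vartheta_{jk}$ is at most

$$\frac1{1-\delta_n}\Big\|e_{jk}-\sqrt{p_0}\int e_{jk}\sqrt{p_0}\Big\|_2^2\le\frac1{1-\delta_n}.$$

The van Trees inequality (Gill & Levit, 1995) bounds a Bayes mean squared error from below by the reciprocal of the sum of the mean sample information and the prior information. Apply it conditionally on the other coordinates. For large $n$,

$$\mathbb E(\hat\vartheta_{jk}-\vartheta_{jk})^2\ge\frac1{(1+\varepsilon)n(1+s_k^{-2})}=\frac{1-\xi_k^\beta}{(1+\varepsilon)n}.$$

Sum over $j$ and $k$, use (8), and let $n\to\infty$ and then $H\to\infty$. The lower limit in the theorem is at least

$$\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\beta+1}\beta\int_\varepsilon^1(1-\xi^\beta)\,d\xi.$$

This tends to one as $\varepsilon\to0$. □

## 6. Conclusion

For Sobolev classes of integer order around a smooth density with power tails, the exact local minimax Kullback–Leibler risk is given by (6). It depends on the central density only through the sum of the reciprocals of its two tail indices. The TS correction of a Student GBS kernel estimator attains this risk when its exponents are fitted by leave-one-out likelihood, provided that $\nu$ is odd and $\nu>2\gamma$. A mixture over $\nu$ attains it for all tail indices.

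For fixed $\delta$ we have determined the rate but not the exact constant. Noninteger smoothness is not covered. The power of $\log n$ in Theorem 1 is large and has not been optimized, and we have not studied the estimator numerically.

## References

Barron, A. R., & Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Annals of Statistics, 19*, 1347–1369.

Butucea, C., Delmas, J.-F., Dutfoy, A., & Fischer, R. (2017). Optimal exponential bounds for aggregation of estimators for the Kullback–Leibler loss. *Electronic Journal of Statistics, 11*, 2258–2294.

Chen, S. X. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics, 52*, 471–480.

Duin, R. P. W. (1976). On the choice of smoothing parameters for Parzen estimators of probability density functions. *IEEE Transactions on Computers, C-25*, 1175–1179.

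Efroimovich, S. Yu., & Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems of Information Transmission, 18*, 175–189.

Eskenazis, A., & Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields, 178*, 235–287.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli, 1*, 59–79.

Golubev, G. K. (1992). Nonparametric estimation of smooth probability densities in $L_2$. *Problems of Information Transmission, 28*, 44–54.

Golubev, G. K., & Nussbaum, M. (1990). A risk bound in Sobolev class regression. *Annals of Statistics, 18*, 758–778.

Hall, P. (1987). On Kullback–Leibler loss and density estimation. *Annals of Statistics, 15*, 1491–1519.

Hirukawa, M., & Sakudo, M. (2014). Nonnegative bias reduction methods for density estimation using asymmetric kernels. *Computational Statistics and Data Analysis, 75*, 112–123.

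Igarashi, G., & Kakizawa, Y. (2020). Higher-order bias corrections for kernel type density estimators on the unit or semi-infinite interval. *Journal of Nonparametric Statistics, 32*, 617–647.

Jin, X., & Kawczak, J. (2003). Birnbaum–Saunders and lognormal kernel estimators for modelling durations in high frequency financial data. *Annals of Economics and Finance, 4*, 103–124.

Kwapień, S. (1987). Decoupling inequalities for polynomial chaos. *Annals of Probability, 15*, 1062–1071.

Marchant, C., Bertin, K., Leiva, V., & Saulo, H. (2013). Generalized Birnbaum–Saunders kernel density estimators and an analysis of financial data. *Computational Statistics and Data Analysis, 63*, 1–15.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics, 24*, 2399–2430.

O'Donnell, R., & Zhao, Y. (2015). Polynomial bounds for decoupling, with applications. arXiv:1512.01603.

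Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission, 16*, 120–133.

Rigollet, P., & Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Mathematical Methods of Statistics, 16*, 260–280.

Stein, E. M. (1970). *Singular integrals and differentiability properties of functions*. Princeton: Princeton University Press.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS, 81*, 73–205.

Terrell, G. R., & Scott, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Annals of Statistics, 8*, 1160–1163.

van der Laan, M. J., Dudoit, S., & Keles, S. (2004). Asymptotic optimality of likelihood-based cross-validation. *Statistical Applications in Genetics and Molecular Biology, 3*, Article 4.

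Yang, Y. (2000). Mixing strategies for density estimation. *Annals of Statistics, 28*, 75–87.

Zougab, N., & Adjabi, S. (2016). Multiplicative bias correction for generalized Birnbaum–Saunders kernel density estimators and application to nonnegative heavy tailed data. *Journal of the Korean Statistical Society, 45*, 51–63.
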